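\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\Bell}{Bell}

\title{Estimating the Search Space of Pattern Backtracking
from the Authorisation Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Estimating the Search Space of Pattern Backtracking}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The workflow satisfiability problem with user-independent constraints can be
solved by backtracking over patterns, i.e.\ partitions of the $k$ steps. The
known analysis bounds this search by the $k$th Bell number, whatever the
authorisation lists are. We ask how many patterns given lists actually permit.
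Exact counting is \#P-hard. We prove that, if every step has an authorised
user, the number of authorised patterns lies between $38^{-k}e^{\Phi}$ and
$e^{\Phi}$. Here $\Phi$ is the value of a convex programme, and it can be found
up to an additive constant in randomised polynomial time. We prove a similar
estimate, with base $12$, for the partitions of a $k$-set into members of any
hereditary family containing the singletons. This covers the search tree of the
original pattern backtracking algorithm with separation-of-duty constraints.
The error falls to $e^{o(k)}$ if the optimum of the programme puts total weight
$o(k)$ on singletons. As a consequence of the first estimate, authorised
patterns can be sampled uniformly, and counted to any fixed relative accuracy,
in expected time $O^*(38^k)$ and polynomial space.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{workflow satisfiability problem} (WSP) arises in access control, when
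the steps of a business process have to be shared out among users without
breaking security rules. An instance consists of a set $S$ of $k$ \emph{steps},
a set $U$ of $n$ \emph{users}, a family $\A=(A(u))_{u\in U}$ of
\emph{authorisation lists} $A(u)\subseteq S$, and a set of \emph{constraints}.
A \emph{plan} is a function $\pi:T\to U$ with $T\subseteq S$. It is
\emph{complete} if $T=S$, and \emph{authorised} if $s\in A(\pi(s))$ for all
$s\in T$. The task is to find an authorised complete plan satisfying the
constraints. Throughout the paper we assume that every step belongs to some
list, as otherwise no such plan exists.

The WSP is NP-hard, and Wang and Li~\cite{WaLi} proposed to parameterise it by
$k$. A constraint is \emph{user-independent} if it is invariant under all
permutations of $U$. The simplest example is \emph{separation-of-duty}, which
forbids giving two specified steps to one user. User-independent constraints
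see only the \emph{pattern} of a plan, i.e.\ the way it groups the steps, and
Cohen et al.~\cite{Cohen} used this to prove fixed-parameter tractability.
Karapetyan, Gagarin and Gutin~\cite{KGG} then gave the
\emph{Pattern-Backtracking} (PB) algorithm, which searches the patterns
directly. It needs polynomial space and $O^*(\Bell(k))$ time, where $\Bell(k)$
is the number of partitions of a $k$-set and $O^*$ hides polynomial factors. It
was developed further in~\cite{KPGG}.

This bound ignores the authorisation lists, although they may rule out almost
all patterns. For example, let one user be authorised for all steps, and let
each step have one more user who is authorised for that step only. A pattern is
realised by an authorised plan exactly when at most one of its blocks has
several steps. For $k=4$ this leaves $12$ of the $15$ patterns, and in general
it leaves $2^k-k$ out of $k^{(1-o(1))k}$.

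It is therefore natural to ask: \emph{given the authorisation lists, how large
is the space of patterns, and can we tell without exploring it?} Authorised
plans are trivial to count. The difficulty is that a pattern may be realised by
one plan or by nearly $n^k$ plans, and this multiplicity is a permanent. To our
knowledge, the question has not been studied before.

In this paper we determine the size of the space up to a factor $2^{O(k)}$,
with no further assumption on the lists. We show that its logarithm is within
$O(k)$ of the value of a convex programme (Theorem~\ref{th:main}), and that this
value can be approximated in randomised polynomial time
(Theorem~\ref{th:compute}). For the tree explored by the PB algorithm, which
prunes with a weaker authorisation test, we also obtain an explicit error term
that is $o(k)$ when singleton blocks have total weight $o(k)$
(Theorem~\ref{th:hereditary}). Finally, we sample and approximately count
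authorised patterns in single-exponential expected time and polynomial space
(Theorem~\ref{th:sample}).

The main tool is a rounding procedure that builds all blocks of a random pattern
at the same time, one step after another. It makes conflicts, but it confines
them to choices that carry little entropy.

\section{Patterns and the Pattern-Backtracking Algorithm}\label{sec:patterns}

The pattern $P(\pi)$ of a plan $\pi:T\to U$ is the partition of $T$ into the
non-empty sets $\pi^{-1}(u)$, called \emph{blocks}. A pattern is
\emph{complete} if $T=S$, and \emph{authorised} if it is the pattern of an
authorised plan. By \cite[Theorem~1]{KGG}, a pattern is authorised if and only
if its blocks $B$ can be matched to distinct users $u$ with $B\subseteq A(u)$.
We write $N(\A)$ for the number of authorised complete patterns.

The PB algorithm starts with the empty pattern. In each recursive call it
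selects an unassigned step by a heuristic, and tries to put it into each
existing block and into a new block. It discards the result if a constraint is
violated or if the modified block lies in no list. The matching test is applied
to complete patterns only. The variant in~\cite{KPGG} applies it at every node.

Call a family $\F$ of non-empty subsets of $S$ \emph{hereditary} if it contains
all singletons and all non-empty subsets of its members. Let $L(\F)$ be the
number of partitions of $S$ into members of $\F$. The basic example is the
family $\F_\A$ of non-empty sets that lie in some list. The numbers $L$ and $N$
govern the two versions of the search.

\begin{proposition}\label{pr:tree}
Consider a WSP instance with user-independent constraints. Let $\F$ consist of
the members of $\F_\A$ that contain no separation-of-duty pair. For every
branching heuristic, the following statements hold.
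\begin{enumerate}
\item The PB algorithm makes at most $(k+1)L(\F)$ recursive calls. If the
instance is unsatisfiable and has only separation-of-duty constraints, the
algorithm runs exactly $L(\F)$ matching tests.
\item If the matching test is applied at every node, there are at most
$(k+1)N(\A)$ recursive calls.
\end{enumerate}
\end{proposition}
\begin{proof}
Two calls at the same depth place some step differently at their last common
ancestor, so their patterns have no common extension. The pattern of each call
extends, by singleton blocks, to a partition counted by $L(\F)$. If the pattern
is authorised, it also extends to an authorised complete pattern, because every
authorised plan extends to a complete one. There are $k+1$ depths, which gives
both bounds. Finally, in an unsatisfiable instance with only separation-of-duty
constraints, the search never stops early, and the complete patterns it reaches
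are exactly those with all blocks in $\F$.
\qed
\end{proof}

The number $N(\A)$ is also a lower bound for any algorithm that can learn about
a user-independent constraint only by testing complete plans. If all its tests
fail, it cannot answer before it has tested every authorised complete pattern.

Computing $N(\A)$ or $L(\F_\A)$ exactly is \#P-hard, even if all lists have
size two. Indeed, take a graph on $S$ without isolated vertices, and create $k$
users with list $\{s,t\}$ for each edge $st$. Both numbers then equal the number
of matchings in the graph, which is \#P-hard to compute~\cite{Valiant}.

\section{The Entropy Estimate}\label{sec:estimate}

For non-negative vectors $a=(a_s)_{s\in S}$ and $\lambda=(\lambda_u)_{u\in U}$,
and for $B\in\F_\A$, let
\[
a(B)=\sum_{s\in B}a_s,\qquad
\lambda(B)=\min_{u:\,B\subseteq A(u)}\lambda_u,\qquad
w_B=e^{-a(B)-\lambda(B)}.
\]
Our estimate of $\ln N(\A)$ is
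\begin{equation}\label{eq:Phi}
\Phi(\A)=\min_{a,\lambda\ge0}D(a,\lambda),\quad\text{where}\quad
D(a,\lambda)=\sum_{B\in\F_\A}w_B+\sum_{s\in S}a_s+\sum_{u\in U}\lambda_u .
\end{equation}
For a hereditary family $\F$ there are no user variables, and we define
\begin{equation}\label{eq:Psi}
\Psi(\F)=\min_{a\ge0}\Big(\sum_{B\in\F}e^{-a(B)}+\sum_{s\in S}a_s\Big).
\end{equation}
Both objectives are convex and at least the sum of their variables, so the
minima exist. The singleton terms make the second objective strictly convex.
For its unique minimiser $a$, we call $p_s=e^{-a_s}\in(0,1]$ the
\emph{singleton weights} of $\F$.

Section~\ref{sec:fractional} interprets these values as entropies of fractional
patterns, and Section~\ref{sec:rounding} shows how to round a fractional
pattern. The two estimates follow in Sections~\ref{sec:N} and~\ref{sec:L}. We
write $H$ for Shannon entropy with natural logarithms, $h(y)$ for the entropy
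of a Bernoulli variable with mean $y$, and $t_+$ for $\max\{t,0\}$. Terms of the
form $0\ln(1/0)$ are zero. Recall that $h(y)\le y\ln(1/y)+y$.

\subsection{Fractional Patterns}\label{sec:fractional}

A \emph{fractional pattern} assigns a number $x_B\ge0$ to each non-empty
$B\subseteq S$ so that $\sum_{B\ni s}x_B\le1$ for every step $s$. Its
\emph{entropy} is $\ent(x)=\sum_Bx_B\ln(e/x_B)$.

\begin{lemma}\label{le:dual}
\begin{enumerate}
\item There are numbers $x_{B,u}\ge0$, for $\emptyset\ne B\subseteq A(u)$, such
that $\sum_Bx_{B,u}\le1$ for every $u$, and $x_B=\sum_ux_{B,u}$ is a fractional
pattern of entropy $\Phi(\A)$.
\item Let $\F$ be hereditary. Put $x_B=\prod_{s\in B}p_s$ for $B\in\F$, and
$x_B=0$ otherwise. Then $\sum_{B\ni s}x_B=1$ for every $s$, and
$\ent(x)=\Psi(\F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
At a minimiser $(a,\lambda)$ of \eqref{eq:Phi}, the function $D$ has a
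subgradient $g\ge0$ orthogonal to $(a,\lambda)$. Each $w_B$ is the maximum of
the smooth convex functions $e^{-a(B)-\lambda_u}$ with $B\subseteq A(u)$, so its
subgradients are the convex combinations of the gradients of those that attain
the maximum. Hence there are $x_{B,u}\ge0$, positive only if
$\lambda_u=\lambda(B)$, such that
\[
x_B=w_B,\qquad g_s=1-\sum_{B\ni s}x_B,\qquad g_u=1-\sum_Bx_{B,u}.
\]
The required inequalities say that $g\ge0$. Moreover,
\begin{align*}
\sum_Bx_B\ln\frac1{x_B}&=\sum_{B,u}x_{B,u}\big(a(B)+\lambda_u\big)\\
&=\sum_sa_s(1-g_s)+\sum_u\lambda_u(1-g_u)=\sum_sa_s+\sum_u\lambda_u ,
\end{align*}
so $\ent(x)=\Phi(\A)$.

For the second part, repeat the argument without $\lambda$. It remains to check
that $g_s=0$. If $a_s>0$, this follows from orthogonality. If $a_s=0$, then
$x_{\{s\}}=1$, and so $g_s\le0$.
\qed
\end{proof}

\subsection{The Rounding Procedure}\label{sec:rounding}

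Fix a fractional pattern $x$ and an integer $M>k$, which will tend to infinity.
Let $m=\sum_Bx_B$, and note that $m\le k$. Define a distribution $\mu$ on the
subsets of $S$ by $\mu(B)=x_B/M$ for $B\ne\emptyset$ and
$\mu(\emptyset)=1-m/M$. Number the steps $s_1,\dots,s_k$ and let
$S_j=\{s_1,\dots,s_j\}$. Whenever the condition has positive probability, put
\[
q_j(T)=\Pr_{B\sim\mu}\big(s_j\in B\bigm|B\cap S_{j-1}=T\big).
\]

Algorithm~\ref{alg:round} grows $M$ sets $X_1,\dots,X_M$. A step $s_j$ may
enter several of them, but at most one is chosen as its \emph{keeper}, with
index $\kappa_j$. The output pattern groups the steps by their keepers. The sets
least likely to receive $s_j$ have the first claim on becoming its keeper. The
procedure is used only in the proofs, so its running time is irrelevant.

\begin{algorithm}[tb]
\caption{Rounding a fractional pattern}\label{alg:round}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
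\Input{Fractional pattern $x$, integer $M>k$}
\Output{Random pattern $Q$ on a subset of $S$}
$X_i\gets\emptyset$ for $i=1,\dots,M$\;
\For{$j=1,\dots,k$}{
  $y_i\gets q_j(X_i)$ for $i=1,\dots,M$\;
  $y'_0\gets1$\;
  \ForEach{$i\in\{1,\dots,M\}$ in non-decreasing order of $y_i$ (ties by index)}{
    $y'_i\gets\min\{y_i,y'_0\}$ and then $y'_0\gets y'_0-y'_i$\;
    $\alpha_i\gets(y_i-y'_i)/(1-y'_i)$, or $0$ if $y'_i=1$\;
  }
  Draw $\kappa_j\in\{0,\dots,M\}$ with $\Pr(\kappa_j=i)=y'_i$\;
  If $\kappa_j\ne0$, add $s_j$ to $X_{\kappa_j}$\;
  Add $s_j$ to each other $X_i$ independently with probability $\alpha_i$\;
}
\Return{the pattern $Q$ formed by the non-empty sets
$\{s_j:\kappa_j=i\}$, $i\ge1$}\;
\end{algorithm}

Given everything that happened before round $j$, the set $X_i$ receives $s_j$
with probability $y'_i+(1-y'_i)\alpha_i=y_i$. Hence every final set $X_i$ has
distribution $\mu$. In particular, in round $j$ we have
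\begin{equation}\label{eq:mean}
\E\sum_iy_i=\sum_{B\ni s_j}x_B\le1 .
\end{equation}
From now on, $X_i$ denotes the final set. The sets are dependent, but the next
lemma shows that the dependence costs only a factor of two in variance, however
many rounds there are.

\begin{lemma}\label{le:variance}
For every real function $f$ on the support of $\mu$,
\[
\Var\Big(\sum_{i=1}^Mf(X_i)\Big)\le2M\Var_\mu(f).
\]
\end{lemma}
\begin{proof}
Let $f_j(T)=\E_\mu[f(B)\mid B\cap S_j=T]$. For each $i$, the sequence
$f_j(X_i\cap S_j)$, $j=0,\dots,k$, is a martingale with respect to the history
of the whole procedure. Its increment in round $j$ is $c_i(\xi_i-y_i)$. Here
$\xi_i=\one[s_j\in X_i]$ and $c_i=f_j(T\cup\{s_j\})-f_j(T)$ for
$T=X_i\cap S_{j-1}$; we take $c_i=0$ if $y_i\in\{0,1\}$. Martingale increments
are orthogonal. It is therefore enough to prove that, given the history before
round $j$,
\begin{equation}\label{eq:oneround}
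\Var\Big(\sum_ic_i\xi_i\Big)\le2\sum_ic_i^2\Var(\xi_i).
\end{equation}

Write $\kappa=\kappa_j$. Given $\kappa$, the $\xi_i$ are independent, and
$\E[\xi_i\mid\kappa]=\alpha_i+(1-\alpha_i)\one[\kappa=i]$. Let
$v_i=c_i(1-\alpha_i)$ and $v_0=0$. By the law of total variance,
\[
\Var\Big(\sum_ic_i\xi_i\Big)=\sum_ic_i^2\,\E\Var(\xi_i\mid\kappa)+\Var(v_\kappa).
\]
The last term satisfies
\begin{align*}
\Var(v_\kappa)&=\sum_{0\le i<l\le M}y'_iy'_l(v_i-v_l)^2\\
&\le2\sum_{i=1}^Mv_i^2y'_i(1-y'_i)
=2\sum_{i=1}^Mc_i^2\Var\big(\E[\xi_i\mid\kappa]\big).
\end{align*}
Applying the law of total variance to each $\xi_i$ gives \eqref{eq:oneround}.
\qed
\end{proof}

\begin{lemma}\label{le:entropy}
Suppose that $\rho_1,\dots,\rho_k\in(0,1]$ and that all values of $q_j$ are at
most $\rho_j$. Let $\delta(\rho)=\sqrt{\rho/2}\,\ln(e/\rho)$. Then
\[
H(Q)\ge\ent(x)-k-\sum_{j=1}^k\delta(\rho_j)-\frac{k^2}M .
\]
In particular, $H(Q)\ge\ent(x)-(1+1/\sqrt2)k-k^2/M$ for every $x$.
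\end{lemma}
\begin{proof}
Fix a round $j$. For $0<\eta\le1$, let
\[
\Lambda(\eta)=\sum_iy_i\one[y_i\le\eta],\qquad
V(\eta)=\E\sum_iy_i^2\one[y_i\le\eta].
\]
Since $y_i=q_j(X_i\cap S_{j-1})$ is a function of $X_i$,
Lemma~\ref{le:variance} gives $\Var\Lambda(\eta)\le2V(\eta)$. By
\eqref{eq:mean} we have $\E\Lambda(\eta)\le1$, and therefore
\begin{equation}\label{eq:excess}
\E(\Lambda(\eta)-1)_+\le\tfrac12\E\big|\Lambda(\eta)-\E\Lambda(\eta)\big|
\le\sqrt{V(\eta)/2}.
\end{equation}
The indices with $y_i\le\eta$ are processed first, so the sum of $y_i-y'_i$
over them equals $(\Lambda(\eta)-1)_+$. Writing
$\ln(1/y_i)=\int_{y_i}^1d\eta/\eta$, we obtain
\[
\E\sum_i(y_i-y'_i)\ln\frac1{y_i}
=\int_0^1\E(\Lambda(\eta)-1)_+\frac{d\eta}\eta
\le\frac1{\sqrt2}\int_0^1\frac{\sqrt{V(\eta)}}\eta\,d\eta .
\]
We split the last integral at $\rho_j$. We have
$\int_0^{\rho_j}V(\eta)\eta^{-2}d\eta\le\E\sum_iy_i\le1$, so by the
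Cauchy--Schwarz inequality the part below $\rho_j$ is at most $\sqrt{\rho_j}$.
Also $V(\eta)\le\rho_j$, so the part above $\rho_j$ is at most
$\sqrt{\rho_j}\ln(1/\rho_j)$. Thus the left-hand side is at most
$\delta(\rho_j)$.

Conditioning on the whole history cannot increase entropy, and $y'_i\le y_i$.
Hence
\begin{equation}\label{eq:keeper}
H(\kappa_j\mid\kappa_1,\dots,\kappa_{j-1})
\ge\E\sum_{i=1}^My'_i\ln\frac1{y'_i}
\ge\E\sum_{i=1}^My_i\ln\frac1{y_i}-\delta(\rho_j).
\end{equation}

By the chain rule, $MH(\mu)$ is the sum of $\E\sum_ih(y_i)$ over the $k$
rounds. By \eqref{eq:mean}, $\E\sum_ih(y_i)\le\E\sum_iy_i\ln(1/y_i)+1$. Summing
\eqref{eq:keeper} over the rounds therefore gives
\[
H(\kappa_1,\dots,\kappa_k)\ge MH(\mu)-k-\sum_j\delta(\rho_j).
\]
Furthermore,
\[
MH(\mu)=\sum_Bx_B\ln\frac M{x_B}+(M-m)\ln\frac1{1-m/M}
\ge\ent(x)+m\ln M-\frac{m^2}M .
\]
Finally, given $Q$, the sequence $(\kappa_1,\dots,\kappa_k)$ has at most
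$M^{|Q|}$ possible values. The number $|Q|$ of blocks is at most the number of
non-empty sets $X_i$, whose expectation is $m$. Hence
$H(\kappa_1,\dots,\kappa_k)\le H(Q)+m\ln M$, and the first claim follows. For
the second, take all $\rho_j=1$.
\qed
\end{proof}

\subsection{The Number of Authorised Patterns}\label{sec:N}

The pattern $Q$ may omit steps, and several of its blocks may need the same
user. We show that repairing both defects loses only $O(k)$ entropy.

\begin{theorem}\label{th:main}
If every step has an authorised user, then
\[
38^{-k}e^{\Phi(\A)}\le N(\A)\le e^{\Phi(\A)}.
\]
\end{theorem}
\begin{proof}
Let $a,\lambda\ge0$. The blocks of an authorised complete pattern $P$ are
matched to distinct users, so
\begin{equation}\label{eq:matched}
\sum_{B\in P}\lambda(B)\le\sum_u\lambda_u .
\end{equation}
Summing over all such $P$, we get
\[
N(\A)\,e^{-\sum_sa_s-\sum_u\lambda_u}\le\sum_P\prod_{B\in P}w_B
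\le\prod_{B\in\F_\A}(1+w_B)\le e^{\sum_Bw_B}.
\]
This is the upper bound.

\smallskip
For the lower bound, take the numbers $x_{B,u}$ from Lemma~\ref{le:dual} and
run Algorithm~\ref{alg:round}. Then assign each non-empty set $X_i$,
independently, to a user $u$ chosen with probability $x_{X_i,u}/x_{X_i}$. Let
$\pi(s_j)$ be the user of $X_{\kappa_j}$ if $\kappa_j\ne0$, and a fixed user
authorised for $s_j$ otherwise. Then $\pi$ is an authorised complete plan.

Give the sets assigned to each user the \emph{ranks} $1,2,\dots$ in
non-increasing order of size, breaking ties by index. Let $r_j$ be the rank of
$X_{\kappa_j}$, or $0$ if $\kappa_j=0$. The steps in $Q$ are those with
$r_j\ne0$. Two of them share a block of $Q$ if and only if they share a block of
$P(\pi)$ and have the same rank. Thus $P(\pi)$ and $r_1,\dots,r_k$ determine
$Q$, and
\begin{equation}\label{eq:repair}
H(Q)\le\ln N(\A)+\sum_jH(r_j).
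\end{equation}

We now bound the ranks. For a user $u$ and an integer $t\ge1$, let $Y_{u,t}$ be
the number of sets of size at least $t$ assigned to $u$. Its mean is
$\ell_{u,t}=\sum_{|B|\ge t}x_{B,u}\le1$. Let $f(B)=x_{B,u}/x_B$ if $|B|\ge t$
and $B\subseteq A(u)$, and let $f(B)=0$ otherwise. Conditioning on
$X_1,\dots,X_M$ and using Lemma~\ref{le:variance}, we get
\[
\Var Y_{u,t}\le M\,\E_\mu[f(1-f)]+2M\,\E_\mu[f^2]\le2M\,\E_\mu f=2\ell_{u,t}.
\]
Consequently
$\E\binom{Y_{u,t}+1}2\le(3\ell_{u,t}+\ell_{u,t}^2)/2\le2\ell_{u,t}$. The sets
counted by $Y_{u,t}$ have ranks $1,\dots,Y_{u,t}$, so
\[
\sum_jr_j\le\sum_{i:\,X_i\ne\emptyset}|X_i|\operatorname{rank}(X_i)
=\sum_{u,t}\binom{Y_{u,t}+1}2 .
\]
It follows that $\sum_j\E r_j\le2\sum_{u,t}\ell_{u,t}=2\sum_B|B|x_B\le2k$.

Gibbs' inequality for the distribution $\frac13(\frac23)^r$, $r\ge0$, gives
$H(r_j)\le\ln3+\E r_j\ln\frac32$. Hence $\sum_jH(r_j)\le k\ln\frac{27}4$.
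Combining \eqref{eq:repair} with Lemma~\ref{le:entropy} and letting
$M\to\infty$, we conclude that
\[
\ln N(\A)\ge\Phi(\A)-\Big(1+\frac1{\sqrt2}+\ln\frac{27}4\Big)k .
\]
The constant in brackets is less than $3.62<\ln38$.
\qed
\end{proof}

The base $38$ cannot be replaced by a number below $e$. If the lists are the
$k$ singletons, then $N(\A)=1$ and $\Phi(\A)=k$.

\subsection{The Number of Leaves of the Search Tree}\label{sec:L}

For $L(\F)$ no users have to be matched, and we obtain a finer estimate.

\begin{theorem}\label{th:hereditary}
Let $\F$ be a hereditary family on $k$ steps with singleton weights $p_s$. Then
$12^{-k}e^{\Psi(\F)}\le L(\F)\le e^{\Psi(\F)}$ and
\begin{equation}\label{eq:fine}
-2\sum_s\sqrt{p_s}\,\ln\frac e{p_s}\;\le\;\ln L(\F)-\big(\Psi(\F)-k\big)
\;\le\;\sum_sp_s .
\end{equation}
In particular, $L(\F)=e^{\Psi(\F)-k+o(k)}$ along any sequence of families with
$\sum_sp_s=o(k)$.
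\end{theorem}
\begin{proof}
Take $x$ from the second part of Lemma~\ref{le:dual}, and write $p_j$ for
$p_{s_j}$. We first show that, for all large $M$,
\begin{equation}\label{eq:small}
q_j(T)\le p_j\quad\text{whenever $q_j(T)$ is defined.}
\end{equation}
Let $T\ne\emptyset$. By heredity, deleting $s_j$ maps the members $B$ of $\F$
with $B\cap S_j=T\cup\{s_j\}$ injectively to members with $B\cap S_j=T$. Since
$x_B=p_jx_{B\setminus\{s_j\}}$, this proves \eqref{eq:small} for $T$. For
$T=\emptyset$ we have $q_j(\emptyset)\le1/(M-m)$, which tends to zero.

\smallskip
For the lower bounds, run Algorithm~\ref{alg:round} and complete $Q$ by
singleton blocks. The result is a partition into members of $\F$. Together with
the indicators $\one[\kappa_j=0]$, it determines $Q$. Hence
\[
H(Q)\le\ln L(\F)+\sum_jh\big(\Pr(\kappa_j=0)\big).
\]
Using $h\le\ln2$ and the last claim of Lemma~\ref{le:entropy}, and letting
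$M\to\infty$, we get the bound with base $12$, because
$1+1/\sqrt2+\ln2<\ln12$.

For the finer bound, apply Lemma~\ref{le:entropy} with $\rho_j=p_j$. In the
notation of its proof, $\E\Lambda(1)=1$ and $V(1)\le p_j$. By the second
inequality in \eqref{eq:excess},
\[
\Pr(\kappa_j=0)=\E(1-\Lambda(1))_+=\tfrac12\E|\Lambda(1)-1|\le\sqrt{p_j/2}.
\]
The function $y\ln(e/y)$ bounds $h(y)$ and increases on $(0,1]$. Therefore
\[
\delta(p_j)+h\big(\Pr(\kappa_j=0)\big)
\le\sqrt{\frac{p_j}2}\Big(2+\frac{\ln2}2+\frac32\ln\frac1{p_j}\Big)
\le2\sqrt{p_j}\,\ln\frac e{p_j}.
\]
Letting $M\to\infty$ proves the left inequality in \eqref{eq:fine}.

\smallskip
For the upper bounds, form a random multiset that contains each $B\in\F$ an
independent Poisson number of times with mean $x_B$. It equals any given
partition of $S$ into members of $\F$ with probability
$e^{-m}\prod_sp_s=e^{-\Psi(\F)}$. So it covers every step exactly once with
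probability $L(\F)e^{-\Psi(\F)}$.

Condition on the multiset of non-empty intersections $T_1,T_2,\dots$ of its
members with $S_{j-1}$. This determines how often each earlier step is covered.
The number of members containing $s_j$ is now a sum of independent variables.
There is one Bernoulli variable of mean $y_i=q_j(T_i)\le p_j$ for each $T_i$,
and one Poisson variable, of some mean $\nu$, for the members disjoint from
$S_{j-1}$. Put $\sigma=\nu+\sum_iy_i$. The sum equals $1$ with probability
\[
e^{-\nu}\Big(\nu\prod_i(1-y_i)+\sum_iy_i\prod_{l\ne i}(1-y_l)\Big)
\le\sigma e^{-\sigma+p_j}\le e^{-1+p_j}.
\]
Multiplying over $j$ gives the right inequality in \eqref{eq:fine}. As
$p_s\le1$, it implies $L(\F)\le e^{\Psi(\F)}$. The final claim holds because
$\sqrt p\,\ln(e/p)$ is bounded on $(0,1]$ and tends to $0$ with $p$.
\qed
\end{proof}

For regular families the estimate has a closed form. It depends only on the
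degrees, and not on how the members of the family overlap.

\begin{corollary}\label{co:regular}
Suppose that, for each $t$, every step lies in exactly $d_t$ members of size $t$
of a hereditary family $\F$. Let $p$ be the positive root of
$\sum_td_tp^t=1$. Then, as $d_2\to\infty$,
\[
\frac1k\ln L(\F)=\ln\frac1p-1+\sum_t\frac{d_tp^t}t+o(1).
\]
\end{corollary}
\begin{proof}
Since $d_1=1$, we have $p\le1$. The gradient of the objective in
\eqref{eq:Psi} vanishes when all $a_s=\ln(1/p)$, so all singleton weights equal
$p$. As $p\le d_2^{-1/2}$, the claim follows from \eqref{eq:fine}.
\qed
\end{proof}

\section{Comparison with Earlier Estimates}\label{sec:comparison}

We now relate Theorems~\ref{th:main} and~\ref{th:hereditary} to the known bounds
for the WSP, and to the counting results whose ideas we have used.

\begin{enumerate}
\item The analyses in~\cite{Cohen,KGG,KPGG} bound the number of complete
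patterns by $\Bell(k)$. Gutin and Wahlstr\"om~\cite{GuWa} showed that the
resulting exponent is optimal in the worst case if the Strong Exponential Time
Hypothesis holds. Neither statement describes individual lists. Counting plans
does not help either: if each step has $k$ users authorised for it alone, there
are $k^k$ authorised complete plans, but $N(\A)=1$. Our error of $2^{O(k)}$ is
unconditional, and is of smaller order even than the ratio
$k^k/\Bell(k)=(\ln k)^{(1+o(1))k}$. Knuth's general estimator for backtracking
trees~\cite{Knuth} is unbiased, but comes with no such guarantee.

\item The idea of counting by a maximum-entropy fractional solution is familiar
from the work of Cuckler and Kahn~\cite{CuKa1,CuKa2} on perfect matchings in
Dirac graphs. Kwan, Safavi and Wang~\cite{KSW} extended it to hypergraphs of
fixed uniformity above the Dirac threshold. These are the results closest to
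Theorem~\ref{th:hereditary}, and our main term $e^{\Psi-k}$ has the same form as
theirs. They require a large minimum degree. We require heredity instead, and
allow arbitrary degrees, codegrees and block sizes. Theorem~\ref{th:main} also
imposes the matching condition on the blocks. Neither their results nor ours
contain the other.

\item The number $L(\F)$ is the coefficient of $\prod_sz_s$ in
$\exp(\sum_{B\in\F}\prod_{s\in B}z_s)$, and $e^{\Psi(\F)}$ is the
\emph{capacity} of this function in the sense of Gurvits~\cite{Gurvits}. Lower
bounds of this type are known for stable polynomials~\cite{Gurvits} and for
log-concave polynomials arising from matroids~\cite{AOV}. Those results do not
apply directly, since already $\exp(z_1+z_2+z_1z_2)$ is not log-concave.

\item A single round of Algorithm~\ref{alg:round} is a simple form of dependent
rounding, in the spirit of~\cite{DeTi,Srinivasan}. The random greedy process
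of~\cite{KSW} selects whole blocks, and its analysis needs evenly spread
weights. Our procedure keeps the distribution of each set exact, so errors do
not accumulate between rounds, and it charges each conflict only for the
entropy that it destroys.
\end{enumerate}

\section{Computing the Estimate}\label{sec:computing}

The objective in \eqref{eq:Phi} may have exponentially many terms. We handle it
by the sampling method that Karp, Luby and Madras~\cite{KLM} devised for unions
of sets. We describe the algorithms with exact real arithmetic and exact biased
coins. All weights have polynomially bounded logarithms, so polynomial precision
suffices. The sampler of Theorem~\ref{th:sample} is then uniform up to an
exponentially small error.

Fix $(a,\lambda)$ and let $Z=\sum_{B\in\F_\A}w_B$. Order the users by
non-decreasing $\lambda_u$. The \emph{owner} $o(B)$ of $B\in\F_\A$ is the first
user whose list contains $B$. Put
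\[
W_u=e^{-\lambda_u}\Big(\prod_{s\in A(u)}(1+e^{-a_s})-1\Big),\qquad
W=\sum_uW_u .
\]
A \emph{proposal} is a random pair $(u,B)$ with
$\emptyset\ne B\subseteq A(u)$, drawn with probability
$e^{-a(B)-\lambda_u}/W$. It is generated in polynomial time by choosing $u$ with
probability $W_u/W$ and then choosing $B$ element by element. It is
\emph{accepted} if $u=o(B)$. Thus each $B$ is proposed and accepted with
probability $w_B/W$. Since $W_u\le Z$ for all $u$, the acceptance probability
$Z/W$ is at least $1/n$.

By the Chernoff bound, a number of proposals polynomial in $k$, $n$,
$1/\varepsilon$ and $\ln(1/\gamma)$ gives the following with probability
$1-\gamma$. We learn $Z$ within a factor $1\pm\varepsilon$. For $B$ drawn with
probability $w_B/Z$, we also learn all $\Pr(s\in B)$ and $\Pr(o(B)=u)$ within
$\pm\varepsilon$.

\begin{lemma}\label{le:optimise}
There is a randomised polynomial-time algorithm which, with probability at
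least $9/10$, finds $a,\lambda\ge0$ such that $D(a,\lambda)\le\Phi(\A)+3$ and
$Z\le6k$.
\end{lemma}
\begin{proof}
We first cap the slope of the objective. Let $\varphi(t)=t$ for $t\le2k$ and
$\varphi(t)=2k\ln(et/2k)$ for $t>2k$, and let
\[
G(a,\lambda)=\varphi(Z)+\sum_sa_s+\sum_u\lambda_u\le D(a,\lambda).
\]
The function $\ln Z$ is convex, and $t\mapsto\varphi(e^t)$ is convex and
increasing. Hence $G$ is convex. It has a subgradient with coordinates
\[
1-\min\{Z,2k\}\Pr(s\in B)\quad\text{and}\quad1-\min\{Z,2k\}\Pr(o(B)=u).
\]
These are at most $2k$ in absolute value, and we can estimate them to any
inverse-polynomial accuracy.

Taking all $a_s=\ln k$ and $\lambda=0$ shows that $\min G\le R$, where
$R=k\ln k+2$. So the minimum of $G$ over the non-negative orthant is attained in
the box $[0,R]^d$, where $d=k+n$. Run $J$ iterations of the projected
subgradient method on this box, with error at most $\varepsilon\le1$ in each
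coordinate. The box has diameter $R\sqrt d$, and the estimated subgradients have
norm at most $3k\sqrt d$. By the standard analysis~\cite[Section~3.1]{Bubeck},
the value of $G$ at the average iterate exceeds $\min G$ by at most
$3kRd/\sqrt J+\varepsilon Rd$. The second term accounts for the errors in the
subgradient inequalities. With $J=\lceil(6kRd)^2\rceil$,
$\varepsilon=1/(2Rd)$ and failure probability $1/(10J)$ per iteration, we obtain
$G(a,\lambda)\le\min G+1\le\Phi(\A)+1$.

If $Z\le2k$, then $D=G$ and we are done. Otherwise write $Z=2ke^t$ with $t>0$.
Adding $t$ to every $a_s$ makes $Z$ at most $2k$, and so lowers $G$ by at least
$2kt-kt$. Hence $t\le1/k$. It follows that $Z\le2ek<6k$ and
$D-G=2k(e^t-1-t)\le2kt^2\le2$.
\qed
\end{proof}

\begin{theorem}\label{th:compute}
\begin{enumerate}
\item There is a randomised algorithm, running in time polynomial in $k$ and
$n$, that with probability at least $3/4$ computes $\Phi(\A)$ up to an additive
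constant. It thus approximates $N(\A)$ within a factor $O(38^k)$. The same holds
for $\Psi(\F_\A)$ and $L(\F_\A)$, with a factor $O(12^k)$.
\item For any hereditary family $\F$ given by a membership test, $L(\F)$ can be
approximated deterministically within a factor $O(12^k)$ using
$k^{O(\log k)}$ time and tests.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{le:optimise}, and estimate $Z\le6k$ within $\pm1$. This gives
$\Phi(\A)$ within $\pm4$, and Theorem~\ref{th:main} applies. For $\Psi(\F_\A)$,
keep $\lambda=0$ throughout and use Theorem~\ref{th:hereditary}.

For the second part, assume $k\ge2$. Let $b=\lceil2\log_2k\rceil$, and let $\F'$
consist of the members of $\F$ of size at most $b$. A partition with a larger
block can be refined, by splitting that block in two, in at least
$2^b-1\ge k(k-1)$ ways. Each partition counted by $L(\F)$ arises in this way at
most $\binom k2$ times. Hence $L(\F)/2\le L(\F')\le L(\F)$. We can list $\F'$ in
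time $k^{O(\log k)}$, and then run the method of Lemma~\ref{le:optimise} for
$\Psi(\F')$ with exact gradients.
\qed
\end{proof}

The second part applies to the family in Proposition~\ref{pr:tree}, and so takes
separation-of-duty constraints into account.

If single-exponential time is allowed, $L(\F)$ can be computed exactly by
inclusion--exclusion~\cite{BHK}. When users must be distinct, that method counts
plans rather than patterns. Theorem~\ref{th:main} lets us overcome this by
rejection sampling.

\begin{theorem}\label{th:sample}
There are randomised algorithms using polynomial space that
\begin{enumerate}
\item output a uniformly random authorised complete pattern in expected time
$O^*(38^k)$;
\item for $0<\varepsilon<1$, compute $N(\A)$ within a factor $1\pm\varepsilon$,
with probability at least $3/4$, in expected time $O^*(38^k\varepsilon^{-2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
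Obtain $(a,\lambda)$ from Lemma~\ref{le:optimise}. If $W>6kn$, that algorithm
has failed, and we run it again. A \emph{trial} generates a Poisson number of
proposals with mean $W$, and so takes expected polynomial time. The numbers of
times that the sets $B$ are accepted are independent Poisson variables with
means $w_B$. The trial fails unless the accepted sets, with multiplicity, form
a partition $P$ of $S$ that passes the matching test. In that case it outputs
$P$ with probability $\exp(\sum_{B\in P}\lambda(B)-\sum_u\lambda_u)$, which is
at most $1$ by \eqref{eq:matched}. A trial can stop at the first overlap, so it
needs polynomial space.

Every authorised complete pattern $P$ is output with the same probability,
\[
e^{-Z}\prod_{B\in P}w_B\cdot
\exp\Big(\sum_{B\in P}\lambda(B)-\sum_u\lambda_u\Big)=e^{-D(a,\lambda)}.
\]
So a trial succeeds with probability $N(\A)e^{-D(a,\lambda)}$. By
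Theorem~\ref{th:main}, this is at least $e^{-3}38^{-k}$ when $(a,\lambda)$
satisfies the conclusion of Lemma~\ref{le:optimise}.

To sample, repeat the computation of $(a,\lambda)$ followed by one trial until a
trial succeeds. The output is uniform for every $(a,\lambda)$. To count, fix
$(a,\lambda)$ and run $O(38^k\varepsilon^{-2})$ trials. Estimate $Z$ within
$\pm\varepsilon/4$, which takes $O^*(\varepsilon^{-2})$ further proposals, and
multiply the frequency of success by the resulting estimate of
$e^{D(a,\lambda)}$. The Chernoff bound gives the stated accuracy.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that a convex programme determines the number of authorised
patterns within a factor $38^k$, and that its value can be approximated in
randomised polynomial time. A second programme does the same for the patterns
that survive the weaker authorisation test of the PB algorithm. Comparing the
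two values shows, up to a factor $2^{O(k)}$, by how much the full matching test
shrinks the space of patterns for given lists.

The estimates do not account for pruning by at-most or at-least constraints. In
the presence of such constraints they are only upper bounds on the search. Our
constants are also too large to give useful guarantees for workflows with a few
dozen steps, and we have not tested the estimates experimentally.

Two questions remain open. The first is whether $L(\F)\ge e^{\Psi(\F)-k}$ for
every hereditary family; this would be best possible. The second is whether
$N(\A)$ has a fully polynomial randomised approximation scheme. By the
construction in Section~\ref{sec:patterns}, such a scheme would generalise that
of Jerrum and Sinclair~\cite{JeSi} for matchings in graphs.

\end{document}
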